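\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Universality of the Facets of the Tur\'an Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Tur\'an polytope $T(n,a,r)$ is the convex hull of the $r$-uniform hypergraphs on $n$ vertices with no clique of size $a$. Raymond showed that certain cliques, wheels and webs give facets of this polytope. We show that \emph{every} nonzero weighting of the $r$-edges on $m$ vertices by integers between $0$ and $m^r/(\log m)^{6r+1}$ extends to a facet on $(1+o(1))m$ vertices. The exponent $r$ is best possible. It follows that, for all fixed $a>r\geq 2$, the polytope has $d^{(1-o(1))d}$ facets, where $d=\binom nr$. This matches the upper bound for arbitrary $0/1$-polytopes. We also find explicit weighted wheel and web facets for every sufficiently large length that is not divisible by $a-r+1$.
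\end{abstract}

\maketitle

\section{Introduction}

The theorems of Mantel \cite{Man} and Tur\'an \cite{Tur} determine how many edges a graph on $n$ vertices can have if it contains no clique of size $a$. Tur\'an also asked the corresponding question for $r$-uniform hypergraphs, which has proved much harder.

Raymond \cite{Ray} approached these problems through the \emph{Tur\'an polytope} $T(n,a,r)$, the convex hull of the characteristic vectors of all such hypergraphs. She proved that hyperwheels and hyperwebs define facets when their length is $1$ modulo $a-r+1$, and that certain clique and doubling inequalities do so when $r=2$. All of these facets have coefficients in $\{0,1,2\}$.

We show that no special structure is needed if a few further vertices are allowed. Fix $a>r\geq2$, and give the edges on $m$ vertices any integer weights
$$0\leq w_e\leq \frac{m^r}{(\log m)^{6r+1}},$$
not all zero. We prove in Theorem~\ref{main} that some facet-defining inequality on $m+O(m/\log m)$ vertices has exactly these coefficients on these edges. As a consequence, the logarithm of the number of facets of $T(n,a,r)$ is
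$$d\log d-O(d\log\log d),\qquad d=\binom nr.$$
We also show that every extended formulation has size $2^{\Omega(d/(\log d)^{r+1})}$.

Theorem~\ref{main} does not specify the coefficients of the remaining edges. For wheels and webs we can be fully explicit: Theorem~\ref{web} extends Raymond's facets from the residue $1$ to all nonzero residues.

\subsection{Some Notation}

Throughout, $a>r\geq 2$, logarithms are to base two, and $[n]=\{1,\ldots,n\}$. The complete $r$-uniform hypergraph on $[n]$ is $K_n^r$. We identify a hypergraph with its edge set and with its characteristic vector. For a vector $c$ and a set $F$ of indices, $c(F)=\sum_{e\in F}c_e$. The polytope $T(n,a,r)$ contains $\mathbf 0$ and the unit vectors, so it is full-dimensional. Implied constants depend only on $r$ in Section~\ref{univ}, and on $a$ and $r$ elsewhere.

\subsection{Previous Work}

Up to the substitution $x\mapsto\mathbf 1-x$, the case $a=r+1$ is a $K_i$-cover polytope. Conforti, Corneil and Mahjoub \cite{CCM} found several classes of facets of these polytopes, including odd wheels and holes; see also \cite{GP}. Raymond counted about $2^{n-1}$ clique facets of $T(n,3,2)$ and suggested that the total number grows very quickly. Relabelling her wheels gives $2^{\Omega(n\log n)}$ facets, and we know of no better published bound.

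A $d$-dimensional $0/1$-polytope has $O((d-2)!)$ facets \cite{FKR}. B\'ar\'any and P\'or \cite{BP} showed that the number can be superexponential, and Castillo and Ferroni \cite{CF} recently constructed polytopes with at least $(d-\lceil2\log d\rceil-1)!$ facets. They record a function of the size of a set in a few extra coordinates, and use redundant representations to fix the coefficients of those coordinates. The coins in Section~\ref{proofsec} are a variant of their idea.

Universality results are known for other polytopes. Every $0/1$-polytope is a face of an asymmetric travelling salesman polytope \cite{BS}, and Fiorini \cite{Fio} turns facets of arbitrary $0/1$-polytopes into facets of acyclic subgraph polytopes. Our main difficulty is that the construction may occupy only $o(m)$ additional vertices.

\section{Every Weighting Extends to a Facet}\label{univ}

This section is devoted to our main result.

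\begin{theorem}\label{main}
For every $r\geq2$ there is a constant $C$ with the following property. Let $a>r$, $m\geq C$ and $n\geq m+a+Cm/\log m$. Let $w$ be a nonzero integer vector indexed by $E(K_m^r)$ with
$$0\leq w_e\leq m^r/(\log m)^{6r+1}\quad\text{for all }e.$$
Then $T(n,a,r)$ has a facet-defining inequality $c^Tx\leq\beta$ with $c_e=w_e$ for all $e\in E(K_m^r)$.
\end{theorem}

We first show that faces of the Tur\'an polytope can simulate Boolean circuits. We then cover $K_m^r$ by small blocks and let a single circuit inspect one block at a time. Finally, we exhibit a face such that every hyperplane containing it has coefficients proportional to $w$ on $K_m^r$.

\subsection{Model}

\begin{lemma}\label{reduce}
If $n\geq n'+a-r-1$, then $T(n',r+1,r)$ is a face of $T(n,a,r)$ obtained by fixing all coordinates outside $E(K_{n'}^r)$.
\end{lemma}

\begin{proof}
Choose a set $U_0$ of $a-r-1$ vertices outside $[n']$. Fix to one every edge that meets $U_0$, and fix to zero every other edge not contained in $[n']$. An $a$-clique has at least $r+1$ vertices outside $U_0$, and these form a clique in $[n']$. Conversely, an $(r+1)$-clique in $[n']$ forms an $a$-clique with $U_0$.
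\end{proof}

We therefore carry out the construction for $a=r+1$. In this section, a clique has $r+1$ vertices.

\begin{definition}
A \emph{system} on a vertex set $U$ is the set of $0/1$ points of a face of the Tur\'an polytope on $U$. Its members are called \emph{solutions}.
\end{definition}

Two operations turn systems into systems. First, we may add new vertices and \emph{permit} some of the edges that contain a new vertex. The new solutions are the clique-free hypergraphs that restrict to a solution on $U$ and whose other edges are all permitted. Second, we may \emph{tighten} a linear inequality that holds for all solutions, keeping only the solutions that satisfy it with equality. Fixing an edge to zero or one is a special case. Neither operation creates edges among old vertices.

To \emph{impose} a condition is to use these operations to reach a system in which all solutions satisfy it. Each time we do so, we must also show that the old solutions we want extend to new ones.

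\begin{definition}
A \emph{box} is a product $A=A_1\times\cdots\times A_r$ of disjoint nonempty vertex sets, its \emph{sides}. We view its elements as edges and call them \emph{cells}. Its \emph{width} is $\max_i|A_i|$. A \emph{product map} $\phi:A\to B$ is given by maps $\phi_i:A_i\to B_i$. A \emph{register} is a box on new vertices whose cells are the only permitted edges within its vertex set.

A box is \emph{full} in $x$ if all its cells are present. If $r=2$, it is \emph{clean} in $x$ if no edge of $x$ lies inside one of its sides. If $r\geq3$, every box is called clean.
\end{definition}

Registers and their sub-boxes are always clean. We write $X(p)$ for the value of the cell $p$ of a register $X$, and we identify a one-cell register with its value.

\subsection{Wires and Circuits}

\begin{lemma}\label{wire}
Let $A$ and $B$ be vertex-disjoint boxes, let $\phi:A\to B$ be a product map, and let $\epsilon\in\{0,1\}$. If $r=2$, assume that no solution has an edge joining a vertex of $A$ to a vertex of $B$. With $O(\operatorname{width}B)$ new vertices we can impose
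\begin{equation}\label{impl}
x_e=1\ \Longrightarrow\ x_{\phi(e)}=\epsilon\qquad(e\in A).
\end{equation}
Every old solution that satisfies \eqref{impl}, and in which $A$ and $B$ are clean, extends. Each new coordinate is a function of at most one cell of $B$.
\end{lemma}

\begin{proof}
Let $s=2r+1-\epsilon$. We form boxes $A=A^0,A^1,\ldots,A^s=B$. Each step replaces one side $S$ by a side $S'$ along a map $f:S\to S'$. In the first $r$ steps, $A_i$ is replaced by a new copy of $B_i$ along $\phi_i$. If $\epsilon=0$, the next step replaces the copy of $B_1$ by a second new copy. In the last $r$ steps, the copies are replaced by $B_1,\ldots,B_r$ themselves. After the first $r$ steps, $f$ is always the natural bijection.

A \emph{brace} of a step is an edge consisting of some $v\in S$, its image $f(v)$, and one vertex from each of $r-2$ of the $r-1$ unchanged sides. Permit the braces and the cells of $A^1,\ldots,A^{s-1}$; all of them contain a new vertex. Fix the braces to one.

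Let $e\in A^{j-1}$ have image $e'\in A^j$. All $r$-subsets of $e\cup e'$ other than $e$ and $e'$ are braces, so
\begin{equation}\label{step}
x_e+x_{e'}\leq1
\end{equation}
is valid. Tighten it for all $j\geq2$. The value of each cell of $A^1,\ldots,A^{s-1}$ is now determined by the value of its image in $B$. Since $s-1\equiv\epsilon\pmod 2$, for $e\in A$ we have $x_{e'}=0$ exactly when $x_{\phi(e)}=\epsilon$. Hence \eqref{step} for $j=1$ is equivalent to \eqref{impl}.

Conversely, take an old solution as in the statement and give the new edges the values just determined. Suppose that a clique $Q$ appears. It contains a new vertex. We claim that any two vertices of $Q$ lie together in a brace or in a cell of some $A^j$. If $r\geq3$, or if one of the two is new, take an edge of $Q$ containing both of them and a new vertex. If $r=2$ and both are old, then they are vertices of $A$ or $B$, and our assumptions force the edge between them to be a cell of $A$ or $B$.

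Say that a side is \emph{involved} in step $j$ if it is a side of $A^{j-1}$ or $A^j$. The steps involving a given side form an interval. By the claim, the vertices of $Q$ lie in distinct sides whose intervals meet pairwise. These intervals have a common point, so $Q$ has one vertex in each of the $r+1$ sides involved in a single step. The sides $S$ and $S'$ of this step occur together in no box $A^j$ and in no other step. The vertices of $Q$ in $S$ and $S'$ therefore lie in a brace of this step. Thus $Q=e\cup e'$ for some $e$, contradicting \eqref{step}.
\end{proof}

The next lemma uses the familiar encoding of a constraint by its mutually conflicting assignments \cite{FGLSS}.

\begin{lemma}\label{local}
Let $\Omega$ be a product of $r$ nonempty sets of size at most $L$. Let $B^1,B^2,B^3$ be boxes of width at most $L$, not necessarily disjoint or distinct, and let $\phi^i:\Omega\to B^i$ be product maps. Given sets $\mathcal R_p\subseteq\{0,1\}^3$, we can impose
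\begin{equation}\label{pattern}
\bigl(x_{\phi^1(p)},x_{\phi^2(p)},x_{\phi^3(p)}\bigr)\in\mathcal R_p\qquad(p\in\Omega)
\end{equation}
with $O(L)$ new vertices. Every old solution that satisfies \eqref{pattern}, and in which the $B^i$ are clean, extends. Each new coordinate is a function of one of the triples in \eqref{pattern}, or of at most one cell of some $B^i$.
\end{lemma}

\begin{proof}
For each $\rho\in\{0,1\}^3$, add a register $F_\rho$ that is a copy of $\Omega$. Use Lemma~\ref{wire} to impose $F_\rho(p)=1\Rightarrow x_{\phi^i(p)}=\rho_i$ for $i=1,2,3$. Then $\sum_\rho F_\rho(p)\leq1$ is valid for every $p$. Tighten it, and fix $F_\rho(p)=0$ whenever $\rho\notin\mathcal R_p$. This imposes \eqref{pattern}. To extend an old solution, let $F_\rho(p)=1$ exactly when the triple at $p$ equals $\rho$, and apply Lemma~\ref{wire}.
\end{proof}

Our circuits have fan-in and fan-out at most two, and their inputs count as nodes. Bounding the fan-out changes the size of a circuit by at most a constant factor. We use the Bene\v s permutation network \cite{Ben} in the following form: every permutation of $\{0,1\}^q$ is a product of $2q-1$ permutations, each of which preserves all coordinates but one.

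\begin{lemma}\label{circuit}
Let $L\geq2$ be a power of two, and assign the nodes of a Boolean circuit to distinct cells of a new register $X\cong[L]^r$. With $O(L\log L)$ new vertices we can impose that the values of the input cells are accepted by the circuit. Every accepted input extends to a solution. The added edges do not meet any vertex that was present before $X$.
\end{lemma}

\begin{proof}
Identify the cells with $\{0,1\}^{r\log L}$. Flipping a fixed coordinate is a product map $p\mapsto\bar p$. If a permutation $\tau$ preserves all the other coordinates, then $\tau(p)\in\{p,\bar p\}$ for each $p$. Lemma~\ref{local}, applied to $X'(p)$, $X(p)$ and $X(\bar p)$, therefore produces a register $X'$ holding $X\circ\tau$. By the Bene\v s network, $O(L\log L)$ vertices suffice to produce a register holding $X\circ\pi$ for any permutation $\pi$.

The bipartite graph that joins each gate to its predecessors has maximum degree two, so it is the union of two matchings. Extend these to permutations $\pi_1,\pi_2$ of the cells. The predecessors of a gate $p$ are then among $\pi_1(p)$ and $\pi_2(p)$. One more application of Lemma~\ref{local}, to $X$, $X\circ\pi_1$ and $X\circ\pi_2$, imposes that every gate is evaluated correctly and that the output is one. All boxes used are clean, so every accepting computation extends.
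\end{proof}

\subsection{Reading the Edges of $K_m^r$}

From now on, we start with the system of all clique-free hypergraphs on $V=[m]$. We want to attach wires to many overlapping boxes in $V$. When $r=2$, these boxes cannot all be clean at once, so we need wires that can be disconnected.

Suppose that $r=2$. Label the vertices of $V$ by distinct binary strings of length $\lceil\log m\rceil$, and cut each string into two halves. A \emph{guard} consists of four new vertex sets $P_1,\ldots,P_4$ of size $O(\sqrt m)$. The sets $P_1,P_3$ are copies of the set of first halves, and $P_2,P_4$ are copies of the set of second halves. Let $v^i\in P_i$ correspond to $v\in V$. Permit the edges $vv^i$, and permit and fix to one all edges between $P_i$ and $P_{i+1}$ for $i=1,2,3$. Tighten the resulting inequalities $x_{vv^i}+x_{vv^{i+1}}\leq1$.

In every solution, each $v\in V$ is now adjacent to $v^1$ or to $v^4$. Thus $P_1\cup P_4$ is an independent set in which every vertex of $V$ has a neighbour. We add two guards and call these sets $G_1$ and $G_2$.

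If every edge of a triangle-free graph on $V$ joins strings with different first halves, we can extend the graph to a guard by joining each $v$ to $v^1$ and $v^3$. No triangle arises, because $v^1v^3$ is not an edge and vertices with the same first half are nonadjacent. If every edge joins different second halves, we use $v^2$ and $v^4$ instead. When $r\geq3$, no guards are added.

\begin{lemma}\label{read}
Let $A$ be a box in $V$, let $B$ be a sub-box of a register that shares no edge with $V$, and let $\phi:A\to B$ be a product map. With $O(\operatorname{width}B+\sqrt m)$ new vertices we can impose $x_e\leq x_{\phi(e)}$ for all $e\in A$. An old solution satisfying these inequalities extends if $A$ is clean or $B$ is full. The new coordinates can be chosen to depend only on the values in $B$.
\end{lemma}

\begin{proof}
For $r\geq3$ this is Lemma~\ref{wire}, so let $r=2$. Add a copy $M=M_1\times M_2$ of $B$ and a one-cell register $s$, and regard $\phi_i$ as a map from $A_i$ to $M_i$. Permit the cells of
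$$M,\qquad G_1\times M_1,\qquad G_2\times M_2,\qquad M_1\times A_2,$$
together with the set $J$ of edges $v\phi_i(v)$ for $i=1,2$ and $v\in A_i$. Use Lemma~\ref{local} to impose that $M$ agrees with $B$ cell by cell, that every cell of $G_i\times M_i$ equals $1-s$, and that $M$ is full if $s=0$.

If $s=0$, an edge between $M_i$ and $V$ would form a triangle with a vertex of $G_i$. Hence $x_f\leq s$ is valid for $f\in J$, and we tighten it. Next,
$$x_{pv}+x_{p\phi_2(v)}\leq1\qquad(p\in M_1,\ v\in A_2)$$
is valid: its first term vanishes if $s=0$, and the edge $v\phi_2(v)$ is present if $s=1$. Tighten it as well.

Let $u\in A_1$ and $v\in A_2$, and suppose that the cell $\phi_1(u)\phi_2(v)$ is absent. Then $s=1$, and $\phi_1(u)$ is adjacent to both $u$ and $v$. So $uv$ is absent, as required.

To extend an old solution, put $s=0$ exactly when $B$ is full. The equations above determine the permitted edges at $M_1\cup M_2$ from the values in $B$. If $s=0$, the neighbourhood of a vertex of $M_i$ is the independent set $G_i\cup M_{3-i}$. If $s=1$, then $A$ is clean, and a new triangle must have the form $\{p,v,\phi_2(v)\}$ or $\{u,v,\phi_1(u)\}$. The last tightened equation excludes the first form. Together with $x_{uv}\leq x_{\phi(uv)}$, it also excludes the second. Finally, all boxes to which we applied Lemma~\ref{local} are clean.
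\end{proof}

\subsection{Proof}\label{proofsec}

Let $m$ be large, and put
$$E=E(K_m^r),\qquad L=\left\lceil\frac m{(\log m)^3}\right\rceil,\qquad N=L^r,\qquad K=\left\lfloor\frac{m^r}{(\log m)^{6r+1}}\right\rfloor.$$

Cover $E$ by $h=O(\log m)$ boxes $D^1,\ldots,D^h$. For $r=2$, let $D^i$ be the bipartition given by the $i$th binary digit. For $r\geq3$, take independent random $r$-colourings of $V$. Each makes a given edge rainbow with probability $r!/r^r$, so $O(\log m)$ of them suffice by the union bound.

Partition $V$ into $O((\log m)^3)$ groups of size at most $L$, and choose a map $\psi:V\to[L]$ that is injective on each group. It induces product maps $\psi^i:D^i\to[L]^r$. A \emph{block} is a sub-box of some $D^i$ obtained by intersecting each side with one group. List the blocks as $B_1,B_2,\ldots$, where $B_j$ comes from $D^{i(j)}$. There are $O((\log m)^{3r+1})$ blocks, they cover $E$, and $\psi^{i(j)}$ is injective on $B_j$.

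For each integer $0\leq b\leq\lceil\log(KN)\rceil$, take three \emph{coins}, with values $2^b$, $2^b$ and $-2^b$. Every integer between $0$ and $KN$ is the total value of a set of coins.

\begin{definition}
A \emph{state} $\sigma=(j,y,Y,\Theta)$ consists of a block index $j$, an integer $0\leq y\leq K$, a set $Y\subseteq[L]^r$, and a set $\Theta$ of coins of total value $y|Y|$. Its \emph{summary} $o(\sigma)$ is a $0/1$ vector with one entry for each pair $(j',y')$ and one for each coin. The ones are at $(j,y)$ and at the coins of $\Theta$.

A triple $(\sigma,\mu,H)$ with $\mu\in\{0,1\}$ is \emph{admissible} if $H\subseteq B_j$, $\psi^{i(j)}(H)\subseteq Y$, and $H=\emptyset$ when $\mu=0$.
\end{definition}

The bit $\mu$ will let us cancel the unknown coefficients of the edges inside the circuit.

\begin{proposition}\label{system}
There is a system on $V$ and $O(m/\log m)$ further vertices, with a distinguished vector $z$ of coordinates, that has the following properties.
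\begin{enumerate}
\item For every solution $x$ there is an admissible triple $(\sigma,\mu,H)$ with $x|_E=H$ and $z=\mu\,o(\sigma)$.
\item Every admissible triple arises in this way from a solution $x(\sigma,\mu,H)$. These solutions can be chosen so that each coordinate outside $E$ is either a function of $\sigma$ alone, or a function of $\mu$ and at most one entry of $o(\sigma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Encode a state by three kinds of bits:
\begin{itemize}
\item its summary;
\item for each block index $j'$, a bit $\nu_{j'}$ that is zero exactly when $j'=j$;
\item arrays $Y^1,\ldots,Y^h\in\{0,1\}^{[L]^r}$, where $Y^{i(j)}$ is the characteristic vector of $Y$ and the other arrays consist of ones.
\end{itemize}
By the choice of $K$, the summary has $O(N)$ entries. A circuit with $O(N\log m)$ nodes recognizes the valid encodings. It checks that exactly one pair $(j,y)$ is selected, and that the bits $\nu_{j'}$ and the arrays agree with $j$. It then finds $Y$ as the intersection of the arrays, computes $y$ and $|Y|$ in binary, and compares their product with the value of the coins.

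Apply Lemma~\ref{circuit} to a register $X$ whose width is a power of two of order $L\log m$. We take the width large enough to hold the circuit, with the input arrays $Y^1,\ldots,Y^h$ placed on disjoint sub-boxes. This uses $O(L(\log m)^2)=O(m/\log m)$ vertices.

Add two copies $X'$ and $Z$ of $X$ as registers, and a one-cell register $\mu$. By Lemma~\ref{local}, impose that $X'$ agrees with $X$ on the summary cells and is zero elsewhere. By a separate application, impose $Z(p)=\mu X'(p)$ for all $p$. Let $z$ consist of the summary cells of $Z$.

For each $j$, we need a family $\mathcal E_j$ of boxes whose union is $E\setminus B_j$. The sides of $B_j$ and the rest of $V$ partition $V$ into at most $r+1$ parts. Intersect each side of each $D^i$ with one of these parts, in all possible ways. Each resulting box is contained in $B_j$ or has no cell in $B_j$. Let $\mathcal E_j$ consist of the boxes of the second kind, so that $|\mathcal E_j|=O(\log m)$. Now use Lemma~\ref{read} to impose
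\begin{align}
x_e&\leq Y^i(\psi^i(e))&&(e\in D^i,\ i\in[h]),\label{r1}\\
x_e&\leq\mu&&(e\in D^i,\ i\in[h]),\label{r2}\\
x_e&\leq\nu_j&&(e\in A,\ A\in\mathcal E_j,\ \text{all }j).\label{r3}
\end{align}
This takes $O(hL+\sqrt m(\log m)^{3r+2})=O(m/\log m)$ vertices. Property (1) follows from the imposed conditions.

For (2), start from $H$, which is $r$-partite and so clique-free. If $r=2$, every edge of $H$ joins strings that differ in digit $i(j)$. Extend $H$ to the guards using the half that contains this digit. For each $\sigma$, fix one extension of its encoding in Lemma~\ref{circuit}. These choices, the register $X'$ and the edges that constrain $X'$ depend only on $\sigma$. By Lemma~\ref{local}, each coordinate added to impose $Z=\mu X'$ depends only on $\mu$ and at most one entry of $o(\sigma)$. The same holds for the cells of $Z$.

It remains to check the extension hypothesis of Lemma~\ref{read}. The inequalities \eqref{r1}--\eqref{r3} hold by admissibility. In \eqref{r1}, the target is full unless $i=i(j)$, and $D^{i(j)}$ is clean because it contains $H$. In \eqref{r2}, the target is full unless $H=\emptyset$. In \eqref{r3}, the target is full except for the selected block $B_j$. Each side of a box in $\mathcal E_j$ lies within a side of $B_j$ or avoids all its vertices, so these boxes are clean. The coordinates added for \eqref{r1} and \eqref{r3} depend only on $\sigma$, and those added for \eqref{r2} depend only on $\mu$.
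\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{reduce}, we may regard the system of Proposition~\ref{system} as the vertex set of a face of $T(n,a,r)$, with all additional coordinates constant. Put
$$\gamma_{j,y}=\sum_{e\in B_j}\max(w_e-y,0).$$
We claim that every solution satisfies
\begin{equation}\label{key}
\sum_{e\in E}w_ex_e\leq\sum_{j,y}\gamma_{j,y}z_{j,y}+\sum_{\text{coins }\kappa}\operatorname{val}(\kappa)z_\kappa.
\end{equation}
If $\mu=0$, both sides vanish. If $\mu=1$, the claim reads $w(H)\leq\gamma_{j,y}+y|Y|$. This holds because $w(H)\leq\gamma_{j,y}+y|H|$ and $|H|\leq|Y|$. Let $\mathcal G$ be the face obtained by tightening \eqref{key}.

Call $H$ \emph{extremal} for $(j,y)$ if
$$\{e\in B_j:w_e>y\}\subseteq H\subseteq\{e\in B_j:w_e\geq y\}.$$
For such an $H$ and any set $\Theta$ of coins of value $y|H|$, let $\sigma=(j,y,\psi^{i(j)}(H),\Theta)$. Then both $x(\sigma,1,H)$ and $x(\sigma,0,\emptyset)$ lie in $\mathcal G$.

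Choose $e_0\in E$ with $w_{e_0}>0$. Since $B_j$ is extremal for $(j,0)$, some vertex $x^0$ of $\mathcal G$ contains $e_0$. Deleting $e_0$ from $x^0$ gives a point $x^1$ of $T(n,a,r)$ outside $\mathcal G$. A face is the intersection of the facets containing it. Hence some facet-defining inequality $c^Tx\leq\beta$ is tight on $\mathcal G$ and strict at $x^1$. In particular, $c_{e_0}>0$.

With $H$ and $\sigma$ as above, we have
$$c^Tx(\sigma,1,H)-c^Tx(\sigma,0,\emptyset)=0.$$
The coordinates that depend only on $\sigma$ cancel. Every other coordinate outside $E$ contributes a function of a single bit of $o(\sigma)$, and a function of one bit is affine. There are therefore constants $\lambda_{j,y}$ and $\lambda_\kappa$ such that
\begin{equation}\label{rigid}
c(H)=\lambda_{j,y}+\sum_{\kappa\in\Theta}\lambda_\kappa
\end{equation}
whenever $H$ is extremal for $(j,y)$ and $\Theta$ has value $y|H|$.

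First take $y=0$ and $H=B_j$. Comparing with $\Theta=\emptyset$ shows that $\sum_{\kappa\in\Theta}\lambda_\kappa=0$ for every set $\Theta$ of value zero. Apply this to the pairs of coins with values $2^b,-2^b$ and to the triples with values $2^b,2^b,-2^{b+1}$. We obtain a single number $\lambda$ with $\lambda_\kappa=\lambda\operatorname{val}(\kappa)$ for all coins. Thus \eqref{rigid} becomes
$$c(H)=\lambda_{j,y}+\lambda y|H|.$$

Now let $e\in E$. Choose a block $B_j$ containing $e$, and let $y=w_e$. Both $H=\{f\in B_j:w_f>y\}$ and $H\cup\{e\}$ are extremal for $(j,y)$. Subtracting their equations gives $c_e=\lambda w_e$. Since $c_{e_0}>0$, we have $\lambda>0$. Dividing the facet-defining inequality by $\lambda$ completes the proof.
\end{proof}

\section{Counting and Constructing Facets}

We first deduce two results on the size of linear descriptions of $T(n,a,r)$. We then return to wheels and webs.

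\subsection{The Number of Facets}

\begin{theorem}\label{count}
Fix $a>r\geq2$ and let $d=\binom nr$. For large $n$, the number $f$ of facets of $T(n,a,r)$ satisfies
$$\left(\frac d{(\log d)^{O(1)}}\right)^d\leq f\leq d^d.$$
\end{theorem}

\begin{proof}
The upper bound follows from the bound $O((d-2)!)$ of \cite{FKR}. For the lower bound, apply Theorem~\ref{main} with $m=n-a-\lceil Cn/\log n\rceil$, and let $K$ be as above. Consider the weightings in which one fixed edge has weight one. No two of them are proportional, so they extend to distinct facets. Hence
$$\log f\geq\left(\binom mr-1\right)\log(K+1)\geq d\left(1-O\left(\frac1{\log d}\right)\right)\bigl(\log d-O(\log\log d)\bigr),$$
which is $d\log d-O(d\log\log d)$.
\end{proof}

The same count shows that the exponent $r$ in Theorem~\ref{main} is optimal. If all weightings bounded by $m^{r+\epsilon}$ extended to facets on $(1+o(1))m$ vertices, there would be at least $d^{(1+\epsilon/r-o(1))d}$ facets.

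The \emph{extension complexity} of a polytope is the least number of facets of a polytope that projects onto it. It does not increase when we pass to a face or a projection.

\begin{theorem}
For fixed $a>r\geq2$, the extension complexity of $T(n,a,r)$ is at least $2^{\Omega(n^r/(\log n)^{r+1})}$.
\end{theorem}

\begin{proof}
G\"o\"os, Jain and Watson \cite{GJW} constructed graphs of bounded degree on $q$ vertices whose stable set polytopes have extension complexity $2^{\Omega(q/\log q)}$. The stable sets of such a graph are recognized by a circuit with $O(q)$ nodes. By Lemmas~\ref{circuit} and~\ref{reduce}, with $L=\Theta(n/\log n)$ and $q=\Theta(L^r)$, this stable set polytope is a projection of a face of $T(n,a,r)$.
\end{proof}

\subsection{Hyperwheel and Hyperweb Facets}

\begin{definition}
Let $\ell\geq4a$, and call $\mathbb Z_\ell$ the \emph{rim}. For the \emph{hyperweb} of length $\ell$, let $b=a$ and $Q_i=\{i,\ldots,i+b-1\}$. For the \emph{hyperwheel} of length $\ell$, let $b=a-1$ and $Q_i=\{i,\ldots,i+b-1\}\cup\{\infty\}$, where $\infty$ is an additional vertex. In both cases, the hypergraph $W$ consists of the $r$-subsets of the sets $Q_i$, $i\in\mathbb Z_\ell$. For $e\in W$, let $I_e=\{i:e\subseteq Q_i\}$.
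\end{definition}

Put $k=a-r+1$. If the rim vertices of $e$ span $s$ consecutive positions, then $I_e$ is an arc of $b-s+1$ elements. It follows that the sets $I_e$ are exactly the arcs of lengths $1,\ldots,k$. We call an arc of length $k$ \emph{long}.

Call two rim vertices \emph{close} if their cyclic distance is less than $b$. Since $\ell\geq4b$, any set of pairwise close vertices lies in some $Q_i$. Thus an $r$-set of vertices of $W$ is an edge exactly when its rim vertices are pairwise close, and the $Q_i$ are the only $a$-cliques of $W$. Consequently, $W\setminus F$ has no $a$-clique exactly when the arcs $I_e$, $e\in F$, cover $\mathbb Z_\ell$. In this case we call $F$ a \emph{cover}.

The coefficients below are of the kind produced by mixed-integer rounding \cite{NW}.

\begin{theorem}\label{web}
Let $W\subseteq K_n^r$ be a hyperwheel or hyperweb of length $\ell=qk+t\geq4a$, where $1\leq t<k$. Let $g=\gcd(k,\ell)$ and $\tau=t/g$, and let $R\subseteq\mathbb Z_\ell$ be a residue class modulo $g$. Put $\alpha_e=\min(|I_e\cap R|,\tau)$. Then
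\begin{equation}\label{webineq}
\sum_{e\in W}\alpha_ex_e\leq\alpha(W)-(q+1)\tau
\end{equation}
defines a facet of $T(n,a,r)$.
\end{theorem}

\begin{proof}
For validity, we show that every cover $F$ has $\alpha(F)\geq(q+1)\tau$. Suppose that $p$ edges of $F$ have $\alpha_e=\tau$. We may assume that $p\leq q$. Each of their arcs contains at most $k/g$ points of $R$, so the other edges cover at least $(q-p)k/g+\tau$ points of $R$. Hence
$$\alpha(F)\geq p\tau+(q-p)k/g+\tau\geq(q+1)\tau.$$

Two kinds of covers attain equality. In a cover of \emph{type I}, the arcs partition $\mathbb Z_\ell$ and $q$ of them are long. In a cover of \emph{type II}, $q$ long arcs partition the complement of an arc $J$ of length $t$, and one further arc contains $J$. Every edge of $W$ belongs to a cover of one of these types.

Suppose that $c^Tx=\beta$ holds on the face defined by \eqref{webineq}. It suffices to show that $c$ is a multiple of $\alpha$, extended by zero outside $W$. Note that $c(F)$ takes the same value on all covers of types I and II.

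For each $i$, choose an edge $e_i$ with $I_{e_i}=\{i\}$, and put $u_i=c_{e_i}$. Replacing one edge of a cover by such edges gives
\begin{equation}\label{arcs}
\begin{aligned}
c_e&=u(I_e)&&\text{if }|I_e|\leq t,\\
c_e&=u(J)&&\text{if }J\subseteq I_e\text{ is an arc of length }t.
\end{aligned}
\end{equation}
Taking $|I_e|=t+1$ yields $u_i=u_{i+t}$. Next, in a cover of type I, replace the arcs $\{i\}$ and $[i+1,i+k]$ by $[i,i+k-1]$ and $\{i+k\}$. The two long arcs share an arc of length $t$, so their edges have the same coefficient. Thus $u_i=u_{i+k}$. Since $\gcd(t,k)=g$, the vector $u$ is constant on residue classes modulo $g$.

If $i\notin R$, take a cover $F$ of type I in which $i$ lies in a long arc. Both $F$ and $F\cup\{e_i\}$ attain equality, so $u_i=0$. By \eqref{arcs}, $c$ is now a multiple of $\alpha$ on $W$.

It remains to show that $c_e=0$ for $e\notin W$. For this, we find a cover $F$ of type I or II such that adding $e$ to $W\setminus F$ creates no $a$-clique. Any such cover works if $e$ has a vertex outside $W$. Otherwise, $e$ contains two rim vertices that are not close. If $r\geq3$, an $a$-clique would need at least two edges through this pair, so again any such cover works.

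Let $r=2$. By symmetry, $e=\{0,\delta\}$ with $b\leq\delta\leq\ell/2$. The common neighbours of $0$ and $\delta$ in $W$ are the rim vertices $v$ with $\delta-b<v<b$, together with $\infty$ in a wheel. If $\delta>b$, there are at most $a-2$ of them. Then $e$ creates at most one $a$-clique, and we choose $F$ to contain another of its edges.

If $\delta=b$, there are $a-1$ common neighbours. Take the edges $\{0,1\}$ and $\{b-1,b\}$ in a web, or $\{0,\infty\}$ and $\{1,b\}$ in a wheel. Their arcs are adjacent and have lengths $k,k$ or $k,1$, so they belong to a cover $F$ of type I. In $W\setminus F$, the ends of $e$ have at most $a-3$ common neighbours, and so $e$ creates no $a$-clique.
\end{proof}

When $t=1$, all coefficients equal one and \eqref{webineq} is Raymond's inequality. For an example with another residue, take $r=2$, $a=4$ and a web with $\ell\equiv2\pmod3$. The edges at rim distances $1$, $2$ and $3$ receive coefficients $2$, $2$ and $1$, and the right-hand side is $5\ell-2\lceil\ell/3\rceil$.

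\begin{corollary}
For $\ell\geq4a$, the inequality $x(W)\leq|W|-\lceil\ell/k\rceil$ defines a facet of $T(n,a,r)$ if and only if $\ell\equiv1\pmod k$.
\end{corollary}

\begin{proof}
Sufficiency is the case $t=1$, due to \cite{Ray}. If $\ell\not\equiv1\pmod k$, every cover containing $e_0$ has at least $1+\lceil(\ell-1)/k\rceil>\lceil\ell/k\rceil$ edges. The face therefore lies in the different hyperplane $x_{e_0}=1$ and is not a facet.
\end{proof}

\section{Conclusion}

Theorem~\ref{count} confirms Raymond's expectation that the Tur\'an polytope has very many facets. On a logarithmic scale, it has asymptotically as many as any $0/1$-polytope of its dimension. This holds already for triangle-free graphs, where the number is $n^{(1-o(1))n^2}$. Since Mantel's theorem is easy, the number of facets alone cannot explain the difficulty of the hypergraph problem.

Two questions remain. We do not know whether the number of facets is $d!\,2^{-O(d)}$. Also, because our construction does not control the coefficients outside $K_m^r$, it does not count the facets whose coefficients are all zero or one. It would be interesting to know whether there are $2^{(1-o(1))d}$ of them.

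\begin{thebibliography}{FGLSS96}

\bibitem[BP01]{BP} I.~B\'ar\'any and A.~P\'or, On 0-1 polytopes with many facets, \emph{Adv. Math.} 161 (2001), 209--228.

\bibitem[Ben65]{Ben} V.~E. Bene\v s, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}, Academic Press, 1965.

\bibitem[BS96]{BS} L.~J. Billera and A.~Sarangarajan, All 0-1 polytopes are traveling salesman polytopes, \emph{Combinatorica} 16 (1996), 175--188.

\bibitem[CF26]{CF} F.~Castillo and L.~Ferroni, Almost factorial many facets for 0/1-polytopes, arXiv:2608.27247, 2026.

\bibitem[CCM86]{CCM} M.~Conforti, D.~G. Corneil and A.~R. Mahjoub, $K_i$-covers I: Complexity and polytopes, \emph{Discrete Math.} 58 (1986), 121--142.

\bibitem[FGLSS96]{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra and M.~Szegedy, Interactive proofs and the hardness of approximating cliques, \emph{J. ACM} 43 (1996), 268--292.

\bibitem[Fio06]{Fio} S.~Fiorini, How to recycle your facets, \emph{Discrete Optim.} 3 (2006), 136--153.

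\bibitem[FKR00]{FKR} T.~Fleiner, V.~Kaibel and G.~Rote, Upper bounds on the maximal number of facets of 0/1-polytopes, \emph{European J. Combin.} 21 (2000), 121--130.

\bibitem[GJW16]{GJW} M.~G\"o\"os, R.~Jain and T.~Watson, Extension complexity of independent set polytopes, arXiv:1604.07062, 2016.

\bibitem[GP12]{GP} J.~Gouveia and J.~Pfeiffer, A semidefinite approach to the $K_i$ cover problem, arXiv:1211.0039, 2012.

\bibitem[Man07]{Man} W.~Mantel, Problem 28, \emph{Wiskundige Opgaven} 10 (1907), 60--61.

\bibitem[NW90]{NW} G.~L. Nemhauser and L.~A. Wolsey, A recursive procedure to generate all cuts for 0-1 mixed integer programs, \emph{Math. Programming} 46 (1990), 379--390.

\bibitem[Ray16]{Ray} A.~Raymond, The Tur\'an polytope, arXiv:1610.03873, 2016.

\bibitem[Tur41]{Tur} P.~Tur\'an, On an extremal problem in graph theory (in Hungarian), \emph{Mat. Fiz. Lapok} 48 (1941), 436--452.

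\end{thebibliography}
\end{document}
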